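# Dimension-Free Iteration Counts of a Generalized Newton Method for Planted Random Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many generalized Newton steps are needed on the random absolute value equations $Ax-|x|=b$ that are used to test the method. A solution $x^*$ is planted uniformly in $[-1,1]^n$, arithmetic is exact, and all statements hold with probability tending to one as $n\to\infty$. On the standard test problems, where a matrix with independent uniform entries is rescaled to have singular values above 1, the method takes exactly three steps from any start independent of the data. If $A=n^aG$ with $G$ standard Gaussian and $a>0$, it takes exactly $1+\lceil\log_{3/2}(1+\frac1{2a})\rceil$ steps from such a start, provided that the logarithm is not an integer. This holds although $[A-I,A+I]$ is not regular for $a<1/2$. For Gaussian entries of any fixed variance, no bounded number of steps reaches $x^*$ from an independent start, but three steps suffice from a start computed with one QR factorization and $O(n^2\log n)$ further operations.

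**Keywords** Absolute value equation · Interval matrix · Generalized Newton method · Finite convergence · Random matrix

## 1 Introduction

We study the number of Newton steps needed to solve the absolute value equation (AVE)

$$F(x):=Ax-|x|-b=0,\tag{1}$$

where $A\in R^{n\times n}$ and $b\in R^n$. The problem is NP-hard in general [1]; see [2] for a survey. Mangasarian [3] proposed the semismooth Newton method

$$x^{k+1}=(A-D_k)^{-1}b,\qquad D_k=\operatorname{diag}(\operatorname{sign}(x^k)).\tag{2}$$

Zhang and Wei [4] safeguarded (2) by smoothing Newton steps. They proved that the resulting hybrid method terminates finitely whenever the interval matrix $[A-I,A+I]$ is regular, that is, contains no singular matrix.

Later analysis of (2) has concentrated on the worst case. The iteration converges if $\|A^{-1}\|<1/3$ [5, 6] or if the spectral radius of $|A^{-1}|$ is below $1/3$ [7]. It can cycle when $\|A^{-1}\|$ is slightly above $1/2$ [6]. Under conditions such as $\|A^{-1}\|_\infty<1/2$ it needs at most $n+1$ steps [8], and a linear bound for a rule that changes one sign at a time is given in [9].

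The experiments in [4] show something that these bounds do not explain. On a thousand random AVEs of dimension 1000, the solved problems took on average 2.94 steps of (2), and between 2.94 and 2.98 steps of the hybrid method. Smoothing steps were hardly ever used. Why three? Does this number grow with $n$, and does it depend on regularity at all? We have not found these questions in the literature.

In Sect. 2 we treat Gaussian matrices $A=\lambda_0n^aG$. For every $a>0$ outside a discrete set, we find the exact number of steps from an independent start. It does not depend on $n$, and nothing happens to it at $a=1/2$, where regularity is lost. The case $a=0$ is the Gaussian version of the unscaled test problems of [10]. For it we construct a starting point from which three steps suffice. In Sect. 3 we prove that the count is exactly three for the test problems of [3, 4] themselves. All results are asymptotic and concern a planted solution.

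The main difficulty is that $D_k$ depends on $A$. Without regularity there is no bound on $(A-D)^{-1}$ over the interval matrix. We show instead that a short sequence of adaptively chosen linear solves stays in a subspace on which the Jacobian at the solution is well conditioned. Conditioning on the history of an iteration is an idea of Bolthausen [11], used for orthogonally invariant matrices in [12]. Those works treat products with a fixed random matrix. To treat solves with a changing matrix we use the Kac–Rice formula [13]. It produces products of determinants, as in the study of real eigenvalues of Gaussian matrices [14, 15].

Our notation is as follows. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\sigma_{\min}$ is the least singular value, and $I_j$ is the $j$th column of $I$. A standard Gaussian matrix has independent $N(0,1)$ entries. "W.h.p." means with probability tending to one as $n\to\infty$. We write $X\prec Y$ if, for every $\epsilon>0$, w.h.p. $X\le n^\epsilon Y$.

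## 2 Generalized Newton Method for Gaussian Matrices

Throughout the paper, $x^*$ is uniform on $[-1,1]^n$ and independent of $A$, and $b=Ax^*-|x^*|$. A starting point $x^0$ is called *independent* if it is independent of $(A,x^*)$. For the iterates (2), let $N$ be the first $k$ with $x^k=x^*$, with $N=\infty$ if there is none. Put

$$D_*=\operatorname{diag}(\operatorname{sign}(x^*)),\qquad e^k=x^k-x^*,\qquad w^k=(D_*-D_k)x^*,$$

and let $J_k=\{i:\operatorname{sign}x_i^k\ne\operatorname{sign}x_i^*\}$. The vector $w^k$ is supported on $J_k$, where $|x_i^*|\le w_i^k\le2|x_i^*|\le2|e_i^k|$. From (1) and (2),

$$(A-D_k)e^{k+1}=-w^k,\qquad\|F(x^{k+1})+w^k\|\le2\|e^{k+1}\|.\tag{3}$$

Thus $x^{k+1}=x^*$ if and only if $J_k=\emptyset$, which is the sign match property of [4]. For an independent start, the law of large numbers gives w.h.p.

$$\sqrt n/2\le\|w^0\|\le2\sqrt n,\qquad\|e^0\|\ge\sqrt n/4.\tag{4}$$

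By the *hybrid method* we mean Algorithm 2.1 of [4], with fixed parameters and with $D_k$ as in (2). It accepts the step (2) if the new residual norm is at most $\eta\beta_k$, where $\eta\in(0,1)$. Here $\beta_0=\|F(x^0)\|$, and each acceptance resets $\beta_k$ to the new residual norm. It therefore coincides with (2) as long as

$$\|F(x^{k+1})\|\le\eta\|F(x^k)\|.\tag{5}$$

We begin with the inverse of a random matrix.

**Lemma 2.1** *Let $M\in R^{n\times n}$ have independent entries with a fixed symmetric, subgaussian, atomless law of variance one. Then*

$$\sigma_{\min}(M)\prec n^{-1/2},\qquad\|M^{-1}\|_F\prec n^{1/2},\qquad\max_{i,j}|(M^{-1})_{ij}|\prec n^{-1/2}.$$

*Proof* Nguyen and Vu [16, Theorems 1.7 and 1.4] prove that $P(\sigma_{\min}(M)\ge tn^{-1/2})\le C_1e^{-C_2t}$, and that a unit vector $\nu$ orthogonal to $n-1$ given columns of $M$ satisfies

$$P(\|\nu\|_\infty^2\ge L/n)\le Cn^2e^{-L/C}\qquad\text{for }L\ge C'\log n.$$

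The first bound gives the first assertion.

Take $L=\log^2n$ and $R=M^{-1}$. Let $\rho_i$ and $\kappa_j$ be the row and column norms of $R$. Each row of $R$ is orthogonal to $n-1$ columns of $M$, and each column to $n-1$ rows. Hence w.h.p. $R_{ij}^2\le(L/n)\min\{\rho_i^2,\kappa_j^2\}$ for all $i,j$. Summing over $j$ gives $\rho_i^2\le(L/n)\|R\|_F^2$. It follows that $|R_{ij}|\le(L/n)\|R\|_F$, and that at least $n/(2L)$ rows satisfy $\rho_i^2\ge\|R\|_F^2/(2n)$.

On the other hand, $1/\rho_i=|\nu^TMI_i|$, where $\nu$ is the unit normal to the other columns. The Berry–Esseen theorem gives $P(\rho_i\ge n^\epsilon)=O(n^{-\epsilon})$ for $\epsilon<1/3$. By Markov's inequality, w.h.p. fewer than $n/(2L)$ rows have $\rho_i\ge n^\epsilon$. Thus $\|R\|_F\le\sqrt{2n}\,n^\epsilon$ w.h.p., and the other two assertions follow. □

For the rest of this section,

$$A=\lambda G,\qquad\lambda=\lambda_0n^a,\tag{6}$$

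where $G$ is standard Gaussian and $\lambda_0>0$, $a\ge0$ are fixed. There are finitely many sign matrices, so (2) is well defined almost surely. We use the following bound of [17], valid for every deterministic matrix $C$:

$$P\big(\sigma_{\min}(G-C)\le tn^{-1/2}\big)\le2.35\,t.\tag{7}$$

**Proposition 2.1** *Under (6), the interval matrix $[A-I,A+I]$ is w.h.p. regular if $a>1/2$, and w.h.p. not regular if $a<1/2$.*

*Proof* If $a>1/2$, then $\sigma_{\min}(A)>1$ w.h.p. by (7).

Let $a<1/2$. Write $A^{-1}=\sum_js_jv_ju_j^T$, where $s_1\ge s_2\ge\cdots$ and the two orthonormal bases are uniformly distributed, independent of each other and of the $s_j$. Let $y$ be the indicator vector of

$$T=\{i:(u_1)_i\ge n^{-1/2},\ (v_1)_i\ge n^{-1/2}\}.$$

W.h.p. $|T|\ge n/100$. Put $x=A^{-1}y=s_1(u_1^Ty)v_1+r$. Given $u_1,v_1$ and the $s_j$, we have $E\|r\|^2\le2\|A^{-1}\|_F^2$, and the direction of $r$ is uniform in $v_1^\perp$. Lemma 2.1 gives $\|r\|_\infty\prec n^{-a}$ and $n^{1/2-a}\prec s_1$.

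Hence w.h.p. $x_i\ge s_1/100-\|r\|_\infty\ge1$ for all $i\in T$. Then $|Ax|=y\le|x|$, so $(A-D)x=0$ for some diagonal $D\in[-I,I]$. □

We now describe the computations to be analyzed. Fix $\mu>0$, and let $\mathcal C$ be a finite deterministic set of matrices of norm at most $\mu$, with $0\in\mathcal C$. A *procedure of length $K$* computes

$$u^k=(G-C_k)^{-1}v^k,\qquad k=1,\dots,K,$$

where $C_k\in\mathcal C$ and $v^k\in R^n$ are Borel functions of the history $(u^1,\dots,u^{k-1})$. Let $\mathcal V_k=\operatorname{span}\{u^1,\dots,u^k\}$. Since $Gu^j=v^j+C_ju^j$, the history up to step $k$ determines $G$ on $\mathcal V_k$.

The procedure is *proper* if always $v^k\notin(G-C_k)\mathcal V_{k-1}$, so that $\dim\mathcal V_k=k$. When this condition fails, $u^k$ lies in $\mathcal V_{k-1}$ and can be computed from the history. That solve may then be replaced by $G^{-1}I_j$, with $j$ the first index such that $I_j\notin G\mathcal V_{k-1}$. Thus the span of any procedure of length $K<n$ is contained in that of a proper one of the same length.

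For a proper procedure, let $\Gamma_k$ be the law of a matrix that takes the values determined by the history on $\mathcal V_k$ and is standard Gaussian on $\mathcal V_k^\perp$. The true conditional law of $G$ is not $\Gamma_k$, so we compare with a *resampled process*:

- At step $k$, draw a matrix $X_k$ that agrees with $G-C_k$ on $\mathcal V_{k-1}$, as determined by the history, and is a fresh standard Gaussian matrix on $\mathcal V_{k-1}^\perp$.
- Discard the run if $X_k$ is not injective on $\mathcal V_{k-1}$. Otherwise set $u^k=X_k^{-1}v^k$.
- After step $K$, draw $G$ from $\Gamma_K$.

Let $\tilde P$ be the resulting subprobability law of $(u^1,\dots,u^K,G)$.

**Lemma 2.2** *Consider a proper procedure of length $K<n$. Let $q_1,\dots,q_K$ be the Gram–Schmidt basis of $u^1,\dots,u^K$, and let $\zeta_k=(G-C_k)q_k$.*

(i) *Under $\tilde P$, given the past of a run that is not discarded, $q_k$ is uniform on the unit sphere of $\mathcal V_{k-1}^\perp$ and $\|\zeta_k\|^2$ has the law $\chi_k^2$.*

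(ii) *There is a constant $c_\mu$, depending only on $\mu$, such that every event $\mathcal B$ satisfies*

$$P(\mathcal B)\le\exp(c_\mu K^3\log n)\,\tilde P(\mathcal B)^{1/2}.$$

*Proof* (i) Split the Gaussian part of $X_k$ into its component $X'$ in $X_k\mathcal V_{k-1}$ and its component $X''$ in the orthogonal complement. They are independent and standard Gaussian, and $X''$ is square. Let $v''\ne0$ be the corresponding component of $v^k$. Then $q_k$ is the direction of $(X'')^{-1}v''$, which is uniform by rotation invariance.

After a rotation, $\|X''q_k\|=\|v''\|/\|(X'')^{-1}v''\|$ is the distance from one row of $X''$ to the span of the others. Its square therefore has the law $\chi_1^2$. Given $X''$, the variable $\|X'q_k\|^2$ has the law $\chi_{k-1}^2$. Since $\zeta_k=X_kq_k$, (i) follows.

(ii) Let $X$ be fixed on a proper subspace $\mathcal V$ and have independent Gaussian entries of variance one, with any means, on $\mathcal V^\perp$. For $v\notin X\mathcal V$ and Borel $\phi\ge0$, the Kac–Rice formula reads

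$$E[\phi(X^{-1}v,X);\ \det X\ne0]=\int p_{Xu}(v)\,E\big[\phi(u,X)|\det X|\ \big|\ Xu=v\big]\,du,\tag{8}$$

where $p_{Xu}$ is the density of $Xu$. Here it is just a change of variables. Choose the first basis vector in $\mathcal V^\perp$, freeze all other columns, and solve $Xu=v$ for the first column. The derivative of that column with respect to $u$ is $-X/u_1$. The case $u_1=0$ has probability zero because $v\notin X\mathcal V$.

Let $t_k=\operatorname{dist}(u^k,\mathcal V_{k-1})$. Apply (8) successively to $X=G-C_k$ under $\Gamma_{k-1}$, with the history fixed and the earlier determinants included in $\phi$. The true law of $(u^1,\dots,u^K,G)$ is then

$$\prod_{k=1}^K\Big[(2\pi t_k^2)^{-n/2}e^{-\|\zeta_k+C_kq_k\|^2/2}\,|\det(G-C_k)|\,du^k\Big]\ \Gamma_K(dG).$$

Let $V_k$ be the $k$-dimensional volume spanned by $(G-C_k)q_1,\dots,(G-C_k)q_k$. Let $\Delta_d$ be the mean absolute determinant of a standard Gaussian matrix of order $d$. Applying (8) to $X_k$ shows that $\tilde P$ is

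$$\prod_{k=1}^K\Big[(2\pi t_k^2)^{-n/2}e^{-\|\zeta_k\|^2/2}\,V_k\Delta_{n-k}\,du^k\Big]\ \Gamma_K(dG).$$

Put $d=n-K$. Since $\|(G-C_k)q_j\|\le\|\zeta_j\|+2\mu$, we have

$$|\det(G-C_k)|\le V_k\,|\det H_k|\prod_{j>k}(\|\zeta_j\|+2\mu).$$

Here $H_k$ is the block of $G-C_k$ from $\mathcal V_K^\perp$ to a $d$-dimensional space orthogonal to $(G-C_k)\mathcal V_K$. Under $\Gamma_K$, it is a standard Gaussian matrix plus a fixed matrix of norm at most $\mu$. Consequently,

$$\frac{dP}{d\tilde P}\le\exp\Big((K+\mu)\sum_k\|\zeta_k\|+2\mu K^2\Big)\prod_k\frac{|\det H_k|}{\Delta_{n-k}}.\tag{9}$$

The number $|\det H_k|$ is the product of the distances from each column to the span of the preceding ones. Given the preceding columns, the squared distance has the law of $\chi_{r-1}^2+(g+\theta)^2$, where $g\sim N(0,1)$, $0\le\theta\le\mu$ and $r=d,\dots,1$. By Minkowski's inequality its $L^K$ norm is at most $r+c$, where $c=6K+2\mu^2$. Hence

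$$\big(E_{\Gamma_K}|\det H_k|^{2K}\big)^{1/K}\le\prod_{r=1}^d(r+c)\le d!\,(en)^c.$$

Also $E\chi_r\ge r/\sqrt{r+1}$, so $\Delta_{n-k}^2\ge(n-k)!/n\ge d!/n$. By Hölder's inequality, the last product in (9) has conditional second moment at most $(n(en)^c)^K$.

By (i) and the bound $Ee^{s\chi_k}\le e^{s\sqrt k+s^2/2}$, the exponential in (9) has second moment $\exp(O(K^3))$. The Cauchy–Schwarz inequality now gives (ii). □

**Lemma 2.3** *Fix $\mu,\epsilon>0$. Let $\mathcal V$ be the span of a procedure of length $K\le\log^3n$, and let $C_*$ be deterministic with $\|C_*\|\le\mu$. W.h.p., every unit vector $u\in\mathcal V$ satisfies*

(i) $\|u\|_\infty\le n^{-1/2+\epsilon}$;

(ii) $n^{-\epsilon}\le\|(G-C_*)u\|\le n^\epsilon$.

*If moreover $K$ is fixed and $T$ is a deterministic index set with $|T|\ge n^\epsilon$, then there is $c_K>0$ such that w.h.p. every unit vector $u\in\mathcal V$ satisfies*

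(iii) *$u_i\le-c_Kn^{-1/2}$ for at least $c_K|T|$ indices $i\in T$.*

*The probability bounds are uniform in the procedure, in $C_*$ and in $T$.*

*Proof* We may assume that the procedure is proper. Call a probability *negligible* if it is at most $\exp(-n^c)$ for some $c>0$ and all large $n$. By Lemma 2.2(ii), an event that is negligible under $\tilde P$ is negligible under $P$. By Lemma 2.2(i), the law of $\mathcal V$ under $\tilde P$ is bounded above by the uniform law on $K$-dimensional subspaces.

(i) Concentration on the sphere shows that, for each fixed $y\in R^n$,

$$\|\operatorname{proj}_{\mathcal V}y\|\le n^{-1/2+\epsilon}\|y\|\tag{10}$$

outside a negligible event under $\tilde P$, and hence under $P$. Take $y=I_1,\dots,I_n$.

(ii) Put $B=G-C_*$. The upper bound follows from $\|Bu\|\le\sum_k(\|\zeta_k\|+2\mu)$ and the tails of $\chi_k$.

For the lower bound, work under $\tilde P$. Fix a history for which some unit $u\in\mathcal V$ has $\|Bu\|<n^{-\epsilon}$. Let the columns of $Q$ be an orthonormal basis of $\mathcal V^\perp$, and let $H=BQ$. Since $\|u-Qz\|\ge1$ for every $z$,

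$$\sigma_{\min}(B)\le\operatorname{dist}(Bu,\operatorname{range}H).$$

Place $K$ fresh standard Gaussian columns in front of $H$ to get a square matrix $\hat H$. Under $\Gamma_K$, the matrix $\hat H^T$ is standard Gaussian plus a fixed matrix of norm at most $\mu$. The space $(\operatorname{range}H)^\perp$ is spanned by $\hat H^{-T}I_1,\dots,\hat H^{-T}I_K$, so it is itself the span of a procedure of length $K$.

The vector $Bu$ is fixed by the history. Applying (10) to this second procedure, with $y=Bu$ and with $\epsilon/2$ in place of $\epsilon$, gives $\sigma_{\min}(B)\le n^{-1/2-\epsilon/2}$ outside a negligible event. Thus the event

$$\Big\{\min_{u\in\mathcal V,\ \|u\|=1}\|Bu\|<n^{-\epsilon},\quad\sigma_{\min}(B)>n^{-1/2-\epsilon/2}\Big\}$$

is negligible under $\tilde P$, and hence under $P$. Under $P$, its second condition holds w.h.p. by (7). Therefore its first condition fails w.h.p.

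(iii) A uniform subspace is the range of a standard Gaussian matrix $W\in R^{n\times K}$. Consider the $2K$ balls of radius $1/(2\sqrt K)$ centered at the signed coordinate vectors of $R^K$. Outside a negligible event, $\|W\|\le2\sqrt n$ and, by Chernoff's bound, each ball contains at least $c_K|T|$ rows of $W$ with index in $T$.

If $u=Wz$ is a unit vector, then $\|z\|\ge1/(2\sqrt n)$, and one of the centers $p$ satisfies $p^Tz\le-\|z\|/\sqrt K$. The rows in that ball give $u_i\le-1/(4\sqrt{Kn})$. Decrease $c_K$ if necessary. □

Given $x^*$ and an independent start, (3) shows that the errors $e^1,e^2,\dots$ form a procedure, with shifts $D_k/\lambda$ and $\mu=1/\lambda_0$. We apply Lemma 2.3 conditionally, with $C_*=D_*/\lambda$.

**Lemma 2.4** *Assume (6). Let $\mathcal V$ be the span of a procedure of length $K\le\log^3n$, which may depend on $x^*$ and on other data independent of $G$. Suppose that $e^{k+1}\in\mathcal V$, and let $s\ge0$.*

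(i) *If $\max_{i\in J_k}|x_i^*|\prec n^{-s}$ and $a+s>0$, then*

$$\|w^k\|\prec n^{1/2-3s/2},\qquad\|e^{k+1}\|_\infty\prec n^{-a-3s/2}.$$

(ii) *We have $\|w^k\|\prec n^a\|e^{k+1}\|$.*

(iii) *If $K$ is fixed, $e^k\in\mathcal V$, $s<1$ and $n^{1/2-s}\prec\|e^k\|$, then $n^{1/2-3s/2}\prec\|w^k\|$.*

*Proof* (i) The expected number of indices with $|x_i^*|\le t$ is at most $nt$. Hence $|J_k|\prec n^{1-s}$, which gives the bound on $w^k$. By (3),

$$(A-D_*)e^{k+1}=-w^k+(D_k-D_*)e^{k+1}.$$

Parts (ii) and (i) of Lemma 2.3 give

$$n^a\|e^{k+1}\|\prec\|w^k\|+|J_k|^{1/2}\|e^{k+1}\|_\infty\prec\|w^k\|+n^{-s/2}\|e^{k+1}\|.$$

Since $a+s/2>0$, the last term can be absorbed on the left. Another use of Lemma 2.3(i) gives the claim.

(ii) This follows from (3) and the upper bound in Lemma 2.3(ii).

(iii) Take $\epsilon>0$ with $s+4\epsilon<1$. Let $\gamma=n^{-s-2\epsilon}$ and $T=\{i:\gamma\le x_i^*\le2\gamma\}$. W.h.p. $|T|\ge n\gamma/4\ge n^\epsilon$. By Lemma 2.3(iii), w.h.p. at least $c_K|T|$ indices of $T$ satisfy $e_i^k\le-c_Kn^{-s-\epsilon}<-2\gamma$. They belong to $J_k$, so $\|w^k\|^2\ge c_Kn\gamma^3/4$. Since $\epsilon$ is arbitrarily small, the claim follows. □

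W.h.p. $\min_i|x_i^*|\ge n^{-1-\epsilon}$, for each $\epsilon>0$. Therefore

$$\|e^k\|_\infty\prec n^{-s}\ \text{ for some }s>1\quad\Longrightarrow\quad J_k=\emptyset\ \text{ w.h.p.}\tag{11}$$

**Theorem 2.1** *Assume (6), and let the starting point be independent.*

(i) *Suppose that $a>0$ and that $\log_{3/2}(1+\frac1{2a})$ is not an integer. Then w.h.p.*

$$N=1+\Big\lceil\log_{3/2}\Big(1+\frac1{2a}\Big)\Big\rceil,$$

*and the hybrid method produces the same iterates without any smoothing step.*

(ii) *If $a=0$, then $P(N\le k)\to0$ for every fixed $k$.*

*Proof* Let $a_0=0$ and $a_{k+1}=a+3a_k/2$, so that $a_k=2a((3/2)^k-1)$. Starting from (4), and using parts (ii) and (iii) of Lemma 2.4 alternately, we get

$$n^{1/2-3a_k/2}\prec\|w^k\|\qquad\text{for every fixed }k\text{ with }a_k<1.\tag{12}$$

For these $k$, w.h.p. $J_k\ne\emptyset$. If $a=0$, this applies to every fixed $k$, which proves (ii).

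In case (i), let $p=\lceil\log_{3/2}(1+\frac1{2a})\rceil$, so that $a_{p-1}<1<a_p$. Recall that $|x_i^*|\le\min\{1,\|e^k\|_\infty\}$ on $J_k$. By induction, Lemma 2.4(i) gives

$$\|w^k\|\prec n^{1/2-3a_k/2},\qquad\|e^{k+1}\|_\infty\prec n^{-a_{k+1}},\qquad0\le k<p.\tag{13}$$

By (11), $J_p=\emptyset$ w.h.p. Together with (12), this gives $N=p+1$.

It remains to verify (5). By (3), (12) and (13), for $0\le k<p$ the residual $\|F(x^{k+1})\|$ equals $n^{1/2-3a_k/2}$ up to factors $n^{\pm\epsilon}$. These exponents decrease strictly. Since $e^0$ is independent of $G$, (4) gives w.h.p.

$$\|F(x^0)\|\ge\|Ae^0\|-\|e^0\|\ge\lambda n/8.$$

Hence (5) holds w.h.p. at every step. □

*Example 2.1* The count is 2 for $a>1$, 3 for $2/5<a<1$, and 4 for $4/19<a<2/5$. In the range $2/5<a<1/2$, the method stops after three steps although the interval matrix is not regular.

We turn to $a=0$, where an independent start does not give a bounded count. Here $A^{-1}$ amplifies errors along a few directions. Deleting a few equations and taking the solution of least norm removes this amplification, and it changes $x^*$ very little.

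**Algorithm 2.1** Generalized Newton Method with an Underdetermined Start.

Let $l=\lceil\log^2n\rceil$ and $m=\lceil\log_2n\rceil$. Let $A_1$ and $F_1$ consist of the first $n-l$ rows of $A$ and $F$, and let $A_1^+$ be the pseudoinverse of $A_1$.

Step 1. Set $y^0=0$, and compute $y^{j+1}=y^j-A_1^+F_1(y^j)$ for $j=0,\dots,m-1$.

Step 2. Set $x^0=y^m$, and compute $x^1,x^2,x^3$ by (2).

*Remark 2.1* Step 1 costs one QR factorization and $O(n^2\log n)$ further operations. For a symmetric density, the smoothed Jacobian of [4] tends to $A$ as the smoothing parameter tends to infinity. Step 1 thus consists of fully smoothed Newton steps on all but $l$ equations. With $l=0$ it would be the Picard iteration of [18]. The gain from a small gap between the two dimensions of a Gaussian matrix is familiar from oversampling in randomized linear algebra [19].

**Theorem 2.2** *Assume (6), with any $\lambda_0>0$ and $a\ge0$. Then w.h.p. Algorithm 2.1 returns $x^3=x^*$.*

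*Proof* Condition on $x^*$. Let $\Pi$ be the orthogonal projector onto $\ker A_1$, and let $h^j$ consist of the first $n-l$ components of $|y^j|-|x^*|$. Since $y^j\perp\ker A_1$,

$$y^{j+1}-x^*=-\Pi x^*+A_1^+h^j,\qquad\|h^j\|\le\|y^j-x^*\|.\tag{14}$$

We first bound $A_1^+$ on the span of the $h^j$. We may write $A_1=U\bar A$, where $\bar A$ has the law of $A_1$ and $U$ is an independent, uniformly distributed orthogonal matrix. Then $A_1^+=\bar A^+U^T$, and $\Pi$ depends only on $\bar A$.

Apply Gram–Schmidt to $h^0,\dots,h^{m-1}$, adding a vector by a fixed rule when a linear dependence occurs, to obtain orthonormal vectors $f^0,\dots,f^{m-1}$. Given $\bar A$, the vector $f^j$ is determined by $U^Tf^0,\dots,U^Tf^{j-1}$. Hence $U^Tf^j$ is conditionally uniform on the unit sphere orthogonal to these vectors. So the $U^Tf^j$ form a uniform orthonormal frame, independent of $\bar A$. The formula for the mean of an inverse Wishart matrix gives

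$$E\sum_{j<m}\|A_1^+f^j\|^2=\frac m{n-l}\,E\|A_1^+\|_F^2=\frac m{\lambda^2(l-1)}\to0.$$

Thus w.h.p. $\|A_1^+h^j\|\le\|h^j\|/2$ for all $j<m$. Also $E\|\Pi x^*\|^2\le l$. By (14),

$$\|e^0\|=\|y^m-x^*\|\le2\|\Pi x^*\|+2^{-m}\sqrt n\prec1.\tag{15}$$

Next we express the computation as a procedure. The $l$ vectors $G^{-1}I_i$, $i>n-l$, span $\ker A_1$ and determine $\Pi$. Further,

$$A_1^+h^j=\lambda^{-1}(I-\Pi)\,G^{-1}\binom{h^j}{0},$$

so each step (14) needs one more solve with $G$. Two solves of the form (3) then give $e^1$ and $e^2$. Therefore $e^0,e^1,e^2$ lie in the span of a procedure of length $l+m+2$, which is at most $\log^3n$ for large $n$.

Lemma 2.3(i) and (15) give $\|e^0\|_\infty\prec n^{-1/2}$. Two applications of Lemma 2.4(i) give

$$\|e^1\|_\infty\prec n^{-3/4},\qquad\|e^2\|_\infty\prec n^{-9/8}.$$

By (11), w.h.p. $J_2=\emptyset$, and so $x^3=x^*$. □

## 3 The Test Problems of the Numerical Experiments

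The problems in [4] are generated as in [3]. One draws $M$ with independent entries uniform on $[-10,10]$, draws an independent $\tau$ uniform on $(0,1)$, and sets

$$A=\frac M{\tau\,\sigma_{\min}(M)}.\tag{16}$$

The solution is planted as in Sect. 2. The scale of (16) corresponds to $a=1/2$. The entries are not Gaussian, however, so a different proof is needed. We use the symmetry of the entries and a leave-out argument.

**Theorem 3.1** *Let $A$ be given by (16), where the entries of $M$ are independent with a fixed symmetric, subgaussian, atomless law. From any independent starting point, w.h.p. $N=3$, and the hybrid method produces the same three iterates without any smoothing step.*

*Proof* We may assume that the entries have variance one. By dominated convergence we may fix $\tau\in(0,1)$. Let $S=A^{-1}$. Then $\|S\|=\tau$, and $\max_{i,j}|S_{ij}|\prec n^{-1}$ by Lemma 2.1.

For diagonal $D\in[-I,I]$, put $R_D=(A-D)^{-1}$. We have

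$$R_D=S+SD(I-SD)^{-1}S=(I+R_DD)S.$$

The rows and columns of $S$ have norms $\prec n^{-1/2}$, and $\|(I-SD)^{-1}\|\le1/(1-\tau)$. Hence, simultaneously for all such $D$ and all $w\in R^n$,

$$\max_{i,j}|(R_D)_{ij}|\prec n^{-1},\qquad\|R_Dw\|_\infty\prec\|Sw\|_\infty.\tag{17}$$

Changing signs of rows does not affect the law of $A$. We may therefore write $S=\bar S\operatorname{diag}(\xi)$, where the $\xi_i$ are independent random signs, independent of $\bar S$, $x^*$ and $x^0$.

*The first step.* The vector $w^0$ is independent of $\xi$. Hoeffding's inequality gives $\|Sw^0\|_\infty\prec\|w^0\|/n$, and so

$$\|e^1\|_\infty\prec n^{-1/2}.\tag{18}$$

Take unit vectors $u,v$ with $\bar S^Tv=\tau u$. Then $\|u\|_\infty\prec n^{-1/2}$. From $(I-SD_0)e^1=-Sw^0$ we get

$$2\|e^1\|\ge\|Sw^0\|\ge\tau\Big|\sum_iu_i\xi_iw_i^0\Big|.$$

Given $\bar S$ and $x^0$, the variables $\xi_iw_i^0$ are independent, centered and bounded by 2, with variance at least $1/3$. The Berry–Esseen theorem yields

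$$1\prec\|e^1\|.\tag{19}$$

*Two steps are not enough.* Let $T_0=\{i:|x_i^*|\le n^{-3/4}\}$. Form $x'$ from $x^*$ by replacing the components in $T_0$ with independent variables uniform on $\{t:n^{-3/4}<|t|\le1\}$. Then $(A,x^0,x')$ is independent of $(T_0,x^*_{T_0})$. Put $e'=-R_{D_0}(|x'|-D_0x')$. By (17),

$$\|e'-e^1\|_\infty\prec|T_0|/n\prec n^{-3/4}.$$

Thus (18) and (19) also hold for $e'$. It follows that $Y=\{i:|e_i'|\ge n^{-2/3}\}$ satisfies $n\prec|Y|$.

Given $e'$, each $i\in Y$ independently has probability $n^{-3/4}/2$ of lying in $T_0$ with $x_i^*e_i'<0$. W.h.p. such an index exists. For it, $e_i^1$ has the sign of $e_i'$ and $|e_i^1|>|x_i^*|$. Hence $J_1\ne\emptyset$ and $N\ge3$.

*Three steps are enough.* Let $\gamma=n^{-9/20}$ and $T=\{i:|x_i^*|\le\gamma\}$. By (18), w.h.p. $\|e^1\|_\infty\le\gamma$, $J_1\subset T$ and $|T|\le2n\gamma$. Let $\Lambda$ be the diagonal projector that sets the components in $T$ to zero. We compare $e^1=S(D_0e^1-w^0)$ with the unique solution of

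$$\tilde e=S\Lambda(D_0\tilde e-w^0).$$

Let $\mathcal F$ be generated by $\bar S$, $x^0$, $T$ and $(\xi_i,x_i^*)_{i\notin T}$. The vector $\tilde e$ is $\mathcal F$-measurable. Given $\mathcal F$, the variables $\xi_i$ and $x_i^*$, $i\in T$, are all independent, and $x_i^*$ is uniform on $[-\gamma,\gamma]$.

Subtracting the two equations gives

$$e^1-\tilde e=R_{\Lambda D_0}(I-\Lambda)(D_0e^1-w^0).$$

By (17), $\|e^1-\tilde e\|_\infty\prec\gamma|T|/n\prec n^{-9/10}$. So w.h.p. $\|e^1-\tilde e\|_\infty\le\delta:=n^{-17/20}$.

Define $\tilde w_i=(\operatorname{sign}x_i^*-\operatorname{sign}(x_i^*+\tilde e_i))x_i^*$ for $i\in T$, and $\tilde w_i=0$ otherwise. This vector is supported on $T$ and does not depend on $(\xi_i)_{i\in T}$. Hoeffding's inequality gives

$$\|S\tilde w\|_\infty\prec\gamma|T|^{1/2}/n\prec n^{-47/40}.$$

W.h.p. $w^1$ and $\tilde w$ differ only on $Z=\{i\in T:|x_i^*+\tilde e_i|\le\delta\}$. Since $E[\,|Z|\mid\mathcal F]\le|T|\delta/\gamma$, we have $|Z|\prec n\delta$. Therefore

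$$\|S(w^1-\tilde w)\|_\infty\prec\gamma|Z|/n\prec n^{-13/10}.$$

By (3) and (17), $\|e^2\|_\infty\prec n^{-47/40}$. By (11), w.h.p. $J_2=\emptyset$, and so $N=3$.

*The hybrid method.* Since $e^0$ is independent of $M$, Chebyshev's inequality gives $\|Me^0\|\ge\sqrt n\|e^0\|/2$ w.h.p. Also $\sigma_{\min}(M)\le1$ w.h.p., so (4) gives $\|F(x^0)\|\ge n/10$. By (3), (4) and (18), w.h.p. $\sqrt n/3\le\|F(x^1)\|\le3\sqrt n$. Finally, w.h.p.

$$\|F(x^2)\|\le2\gamma|T|^{1/2}+2\|e^2\|\le1,\qquad F(x^3)=0.$$

Thus (5) holds w.h.p. at all three steps. □

*Remark 3.1* Theorem 3.1 agrees with the averages reported in [4] for $n=1000$, although it does not quantify their small deviation from 3. It also shows that, for large $n$ and in exact arithmetic, the family (16) hardly tests the smoothing safeguard, since w.h.p. the safeguard is never called.

## 4 Conclusions

On the standard rescaled test problems, the generalized Newton method w.h.p. takes exactly three steps from an independent start. For Gaussian matrices with a planted solution, termination in a bounded number of steps does not require regularity. The count from an independent start is explicit at every noncritical scale $n^a$ with $a>0$, and at any fixed variance three steps suffice after an underdetermined start.

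The results of Sect. 2 on iteration counts are proved only for Gaussian entries, and none of our results covers an arbitrary right-hand side. It remains open whether Theorem 2.2 holds for uniform entries, and how fast the variance may tend to zero while a bounded number of Newton steps still recovers $x^*$.
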